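# On Learning Discontinuous Dependencies by a Pigeonhole Argument

Claude

*Autonomous unpublished manuscript*

**Abstract** Béchet, Dikovsky, Foret and Moreau proved that $k$-valued *Categorial Dependency Grammars* (CDG) without optional or iterative types have finite elasticity and are learnable from strings in Gold's model. We give a short, self-contained proof. One application of the pigeonhole principle shows that every set of sentences has a finite characteristic sample. Finite elasticity and the convergence of an explicit learner follow directly. The same proof covers untyped dependency nets, and it allows a bounded number of optional or iterative arguments in each category.

## 1.1 Introduction

Categorial dependency grammars, introduced in Dikovsky (2004), describe both local and discontinuous dependencies by assigning categories to words. The main theorem of Béchet et al. (2004) concerns the CDGs that give at most $k$ categories to each word and use no optional or iterative type. It says that their string languages have finite elasticity and are learnable from positive data.

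The original proof rests on three general theorems. The theorem of Shinohara (1990, 1991) on monotonic formal systems gives finite elasticity for the dependency nets of rigid grammars. The theorem of Kanazawa (1998) on finite-valued relations is then applied twice, to reach strings and to reach $k$-valued grammars. The theorem of Wright (1989) finally supplies a learner. One can avoid the two transfers by applying Shinohara's theorem directly to strings, in the spirit of the work of Moreau (2005) on general combinatory grammars. This is the shortest earlier route known to us. It still needs Wright's theorem and Shinohara's, whose proof is an induction on the number of rules with a case analysis on infinite sequences of grammars.[^1]

In this paper we use none of these theorems. A grammar with at most $N$ lexical entries cannot have an arity in each of $N+1$ disjoint intervals. If the intervals are well chosen, the entries below an empty interval already generate all the data. This argument (Theorem 10) replaces the induction and the transfers, and it makes the convergence of a learner easy to check. We recover the main theorem of Béchet et al. (2004, Section 1.6), repetitive types included, and their Theorem 19 on nets, now for every $k$.

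Several ingredients are borrowed. Combining monotonicity with a bound on the number of rules, when short examples use only short rules, is Shinohara's idea. The count in Lemma 7 is essentially the one in Béchet et al. (2004, Lemma 21), and we prove it again. Characteristic samples come from Angluin (1982); see Kobayashi and Yokomori (1995) for their relation to finite elasticity. Comparing hypotheses on short strings is a standard device, used in Kanazawa (1998). The empty-interval argument is familiar from other fields, for instance from the gap theorem of complexity theory (Borodin (1972)). Our contribution is its use to construct characteristic samples, which we have not seen elsewhere.

[^1]: The proofs of Shinohara and Moreau are described from memory. Nothing below depends on them.

## 1.2 Categorial Dependency Grammars

We recall the formalism of Béchet et al. (2004). Throughout, $W$ is a finite set of words, $k\ge 1$ is an integer, and $N=k|W|$.

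### 1.2.1 Syntactic types

*Elementary categories* are taken from an infinite list $S,C_1,C_2,\ldots$, where $S$ is the root category. We put no bound on how many of them a grammar uses. An elementary category $C$ gives rise to:

- the *repetitive*, *iterative* and *optional* types $C^+$, $C^*$ and $C^?$;
- the *positive* valencies $\nwarrow C$ and $\nearrow C$;
- the *loose* negative valencies $\swarrow C$ and $\searrow C$;
- the *anchored* negative valencies $\#(\swarrow C)$ and $\#(\searrow C)$.

**Definition 1** A *category* is an expression
$$[L_l\backslash\cdots\backslash L_1\backslash H/R_1/\cdots/R_m],\qquad l,m\ge 0.$$
Its *head* $H$ is an elementary category or a negative valency. Each *argument* $L_i$ or $R_j$ has the form $C$, $C^+$, $C^*$ or $C^?$, or is an anchored valency, or is a positive valency ($\nwarrow C$ on the left, $\nearrow C$ on the right). The *arity* of the category is $l+m$.

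We call the arguments $C^*$ and $C^?$ *erasable*. All other arguments, including $C^+$, are *mandatory*.

### 1.2.2 Grammar definition

**Definition 2** A *CDG* is a finite set $G$ of *entries* $(a,\alpha)$, where $a\in W$ and $\alpha$ is a category. It is *$k$-valued* if no word has more than $k$ entries, and *rigid* if it is 1-valued.

A $k$-valued CDG thus has at most $N$ entries.

**Definition 3** The relation $\vdash$ rewrites a factor of a string of categories by one of the following rules or by its mirror image.

- **L.** $C\,[C\backslash\alpha]\vdash\alpha$.
- **I.** $C\,[C^*\backslash\alpha]\vdash[C^*\backslash\alpha]$.
- **R.** $C\,[C^+\backslash\alpha]\vdash[C^*\backslash\alpha]$.
- **O.** $C\,[C^?\backslash\alpha]\vdash\alpha$.
- **Ω.** $[E\backslash\alpha]\vdash\alpha$, where $E$ is erasable.
- **A.** $\#(v)\,[\#(v)\backslash\alpha]\vdash v\,\alpha$, where $v$ is a loose valency.
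- **D.** $(\swarrow C)\,\Gamma\,[(\nwarrow C)\backslash\alpha]\vdash\Gamma\,\alpha$, provided that none of $\swarrow C$, $\#(\swarrow C)$, $\nwarrow C$ occurs in $\Gamma$.

A *parse* of a sentence $a_1\cdots a_n\in W^+$ in $G$ is a choice of entries $(a_i,\alpha_i)\in G$ together with a derivation $\alpha_1\cdots\alpha_n\vdash^* S$. The language $L(G)$ consists of the sentences that have a parse.

Every step decreases the number of categories plus the number of arguments. So a sentence has finitely many parses in $G$, and they can be listed effectively.

### 1.2.3 Languages of untyped dependency nets

**Definition 4** An *untyped node* is a word with a row of slots. An *untyped net* is a finite list of such nodes, with one slot marked as the conclusion and a set of arcs between slots. Each arc is labelled local, anchored or distant.

A parse determines a net. Each word receives one slot for the head of its category and one for each argument. Each step other than **Ω** joins the argument and the head that it matches. The arc is anchored for **A**, distant for **D**, and local otherwise. The final $S$ is the conclusion. We write $\mathcal{UNL}(G)$ for the set of nets of parses in $G$.

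As in Béchet et al. (2004), an untyped net shows no category names, and it keeps the slot of an erasable argument even when no arc uses it.

## 1.3 Learnability, finite elasticity and characteristic samples

We treat two settings together. Each has a class $\mathcal G$ of grammars, a kind of *example*, a language $\mathcal L(G)$ for each $G\in\mathcal G$, and a *size* for examples.

- **Strings.** Fix $p\ge0$. The class $\mathcal G$ consists of the $k$-valued CDGs with at most $p$ erasable arguments in each category. Examples are sentences, $\mathcal L(G)=L(G)$, and the size of $w$ is $2|w|+p$.
- **Nets.** The class $\mathcal G$ consists of all $k$-valued CDGs. Examples are untyped nets, $\mathcal L(G)=\mathcal{UNL}(G)$, and the size of a net is its number of slots.

The main theorem concerns strings with $p=0$. In both settings, $\mathcal G$ can be listed effectively, and so can the finitely many examples below any given size. Whether $x\in\mathcal L(G)$ is decidable, by listing parses.

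**Definition 5** The class $\mathcal G$ is *learnable* (Gold (1967)) if some algorithm $\phi$ has the following property. Whenever $G\in\mathcal G$ and $x_0,x_1,\ldots$ enumerates $\mathcal L(G)$, repetitions allowed, the outputs $\phi(x_0,\ldots,x_t)$ are eventually equal to one grammar $G'\in\mathcal G$ with $\mathcal L(G')=\mathcal L(G)$.[^2]

The languages of $\mathcal G$ have *finite elasticity* (Wright (1989), Motoki et al. (1991)) if there are no infinite sequences of examples $e_i$ and grammars $G_i\in\mathcal G$ such that, for all $i$,
$$\{e_0,\ldots,e_{i-1}\}\subseteq\mathcal L(G_i)\quad\text{and}\quad e_i\notin\mathcal L(G_i).$$

**Definition 6 (Characteristic Sample)** Let $X$ be any set of examples. A *characteristic sample* of $X$ is a finite set $T\subseteq X$ such that, for all $G\in\mathcal G$,
$$T\subseteq\mathcal L(G)\ \Longrightarrow\ X\subseteq\mathcal L(G).$$

[^2]: Béchet et al. (2004) phrase the definition with finite sets and growing enumerations. The notion they establish, through Wright's theorem, is the standard one given here, in which the learner reads a sequence.

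## 1.4 Truncations of CDGs

For a set $X$ of examples, let $X_{\le n}$ be the finite set of its elements of size at most $n$. For a grammar $G$, let $G[n]$ be the set of its entries whose category has arity at most $n$.

**Lemma 7** *If $\alpha_1\cdots\alpha_n\vdash^*S$, then the $\alpha_i$ have fewer than $2n$ mandatory arguments in total.*

**Proof:** A step **L**, **I**, **R**, **O** or **D** shortens the string by one category, while **A** and **Ω** preserve its length. So there are $n-1$ steps of the first five kinds. A step **A** makes an anchored head loose, and no rule makes a head anchored. So there are at most $n$ steps **A**.

Each of these at most $2n-1$ steps lowers the number of mandatory arguments by at most one. The steps **Ω** leave this number unchanged, and its final value is $0$. ■

**Lemma 8** *For all $G\in\mathcal G$ and $n\ge0$, we have $\mathcal L(G)_{\le n}\subseteq\mathcal L(G[n])\subseteq\mathcal L(G)$.*

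**Proof:** A parse is valid in every grammar that contains the entries it uses. This gives the second inclusion. For the first, it suffices to see that the arities used in a parse of an example are at most the size of that example. In a parse of a sentence $w$, a category has fewer than $2|w|$ mandatory arguments by Lemma 7, and at most $p$ erasable ones. In a net, every argument has its own slot. ■

**Lemma 9** *For each $n$, there are only finitely many languages $\mathcal L(G[n])$ with $G\in\mathcal G$.*

**Proof:** The grammar $G[n]$ mentions at most $N(n+1)$ elementary categories. A permutation of the elementary categories that fixes $S$ preserves the rules, including the condition in **D**. It therefore changes neither the sentences nor the untyped nets generated. So we may assume that $G[n]$ mentions only $S,C_1,\ldots,C_{N(n+1)}$. There are finitely many entries of arity at most $n$ over these names, hence finitely many such grammars. ■

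## 1.5 Finite elasticity of $k$-valued CDGs

**Theorem 10** *In both settings, every set $X$ of examples has a characteristic sample.*

**Proof:** Fix $n$. For each of the finitely many languages $\mathcal L(G[n])$ that do not include $X$ (Lemma 9), choose an element of $X$ outside it. Let $f(n)$ be an integer larger than $n$ and than the sizes of the chosen elements. Then, for all $G\in\mathcal G$,
$$X_{\le f(n)}\subseteq\mathcal L(G[n])\ \Longrightarrow\ X\subseteq\mathcal L(G[n]).\tag{1}$$
Put $n_0=0$, $n_{r+1}=f(n_r)$ and $T=X_{\le n_{N+1}}$.

Suppose that $G\in\mathcal G$ and $T\subseteq\mathcal L(G)$. Since $G$ has at most $N$ entries, one of the $N+1$ disjoint intervals $(n_r,n_{r+1}]$, $0\le r\le N$, contains the arity of no entry. For this $r$ we have $G[n_{r+1}]=G[n_r]$, so Lemma 8 gives
$$X_{\le n_{r+1}}\subseteq\mathcal L(G)_{\le n_{r+1}}\subseteq\mathcal L(G[n_{r+1}])=\mathcal L(G[n_r]).$$
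By (1), $X\subseteq\mathcal L(G[n_r])\subseteq\mathcal L(G)$. ■

**Corollary 11** *In both settings, the languages of $\mathcal G$ have finite elasticity.*

**Proof:** Suppose that sequences $(e_i)$ and $(G_i)$ as in Definition 5 exist. A characteristic sample of $\{e_0,e_1,\ldots\}$ is contained in $\{e_0,\ldots,e_{i-1}\}$ for some $i$, hence in $\mathcal L(G_i)$. Then $e_i\in\mathcal L(G_i)$, a contradiction. ■

**Remark** (not needed below). The argument also proves Shinohara's general theorem. Let $M$ be a monotonic map from finite sets of rules, called *systems*, to languages. A system $F$ is *reduced* for $T$ if it is minimal under inclusion with $T\subseteq M(F)$. Consider only systems of at most $N$ rules, and assume that those reduced for any one finite set define finitely many languages.

Given $X$, put $T_0=\emptyset$. For each language that is defined by a system reduced for $T_r$ and does not include $X$, add to $T_r$ an element of $X$ outside it. Call the resulting finite set $T_{r+1}$. If $T_{N+1}\subseteq M(F)$, choose $F\supseteq F_{N+1}\supseteq\cdots\supseteq F_0$ with $F_r$ reduced for $T_r$. Since $|F|\le N$, we have $F_r=F_{r+1}$ for some $r$. Then $T_{r+1}\subseteq M(F_r)$, so $X\subseteq M(F_r)\subseteq M(F)$. Finite elasticity follows as in Corollary 11.

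## 1.6 $k$-valued CDGs with boundedly many erasable arguments are learnable from strings

Fix an effective list $G_0,G_1,\ldots$ of $\mathcal G$. On input $x_0,\ldots,x_t$, the algorithm $\phi$ proceeds as follows.

1. Find the *candidates*: the indices $i\le t$ such that $\{x_0,\ldots,x_t\}\subseteq\mathcal L(G_i)$.
2. Compute the *score* of each candidate $i$: the number of elements of $\mathcal L(G_i)_{\le t}$.
3. Return $G_i$, where $i$ is the least candidate of minimum score. If there is no candidate, return $G_0$.

This takes finitely many membership tests.

**Theorem 12** *In both settings, $\phi$ learns $\mathcal G$.*

**Proof:** Let $x_0,x_1,\ldots$ enumerate a language $X$ of the class. Let $j$ be the least index with $\mathcal L(G_j)=X$, and let $T$ be a characteristic sample of $X$. For all large enough $t$:

- (a) $t\ge j$ and $T\subseteq\{x_0,\ldots,x_t\}$;
- (b) for each $i<j$ with $X\subseteq\mathcal L(G_i)$, the set $\mathcal L(G_i)\setminus X$ contains an example of size at most $t$.

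Indeed, (b) involves finitely many sets, all nonempty by the choice of $j$.

For such $t$, the index $j$ is a candidate. By (a), the language of every candidate includes $T$, hence $X$. So no candidate has a lower score than $j$, and by (b) every candidate $i<j$ has a strictly higher one. Thus $\phi$ returns $G_j$. ■

Taking strings with $p=0$ in Corollary 11 and Theorem 12 gives the main theorem.

**Corollary 13 [Béchet et al. 2004]** *For every $k$, the $k$-valued CDGs with no optional or iterative type are learnable from strings, and their string languages have finite elasticity. Repetitive types are allowed, and the number of elementary categories is not bounded.*

The learner need not know $W$ in advance. It can run $\phi$ for the set of words seen so far. This set eventually equals the set of words occurring in the target language, and deleting the entries of all other words does not change that language.

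## 1.7 Conclusion and perspectives

Apart from effectiveness, the proof uses two facts about CDGs: small examples need only small entries (Lemma 8), and small entries give finitely many languages (Lemma 9). The table collects the results for $k$-valued grammars.

| Erasable arguments per category | Examples | Finite elasticity | Learnable | Reference |
|---|---|---|---|---|
| none | strings | yes | yes | Corollary 13 |
| at most $p$ | strings | yes | yes | Corollary 11, Theorem 12 |
| unbounded | untyped nets | yes | yes | Corollary 11, Theorem 12 |
| unbounded | strings | no | no | Béchet et al. (2004), Corollary 18 |

The last row is quoted only for comparison. Together with the second, it shows that optional and iterative arguments prevent learning from strings only when their number is unbounded.

Our learner works by enumeration, and we make no claim about its efficiency. In particular it is not a practical substitute for the unification algorithm that Béchet et al. (2004) give for rigid nets. The proof also gives no effective bound on the function $f$, which the learner never uses. It would be interesting to find natural subclasses of CDGs whose characteristic samples are small.
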